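# Makespan under Shared Processing: Tight Approximation Bounds for Two or More Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with shared processing, routine work takes a known, time-varying part of each machine's capacity. Fu, Huo and Zhao studied the case in which $m_1\ge1$ of the $m$ machines are reliable, meaning that they always keep a fraction $e_0$ of their capacity. They approximated the makespan within $O(m/(m_1e_0))$.

We determine the best possible ratio, up to an absolute constant, when the jobs have at most $R$ distinct release dates, $2\le R\le m$ and $m_1\le m/2$. It is
$$\Theta\left(\frac1{e_0}\left(1+\frac{R\log(2m/R)}{m_1}\right)\right).$$
The upper bound is a randomized algorithm with expected polynomial running time, and the lower bound is an NP-hardness result. For one reliable machine, fixed $e_0$ and two release dates, the threshold is $\Theta(\log m)$.

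For the original model without release dates, we obtain the ratio $1+\lceil\kappa\log m/m_1\rceil/(2e_0)$ in expected polynomial time, where $\kappa$ is a constant. This is optimal when $\kappa\log m\le m_1\le m-m^{\delta}$ for a fixed $\delta>0$. For fixed $m_1$ and $e_0$, the best ratio in that model is equivalent, up to constants, to the best additive error for bin packing, which remains unknown.

## 1. Introduction

A service team seldom has all of its members free for its primary jobs. Meetings, maintenance and breaks are planned in advance, and while they last the primary jobs advance more slowly. Hall, Leung and Li [1] described this by the shared processing model, in which a team is a machine whose capacity is divided between routine and primary work. Fu, Huo and Zhao [2] extended the model to parallel machines with individual capacity profiles. They proved that the makespan cannot be approximated at all if the profiles are arbitrary, and therefore required some teams to keep a minimum staff at all times.

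Such a guarantee is costly, so one would like to know how many teams must give it before good schedules can be computed. The bound of [2] is a constant only when a constant fraction of the teams do. We show that logarithmically many suffice if the jobs arrive in a bounded number of batches. Unless P = NP, logarithmically many are also necessary as soon as there are two batches.

### 1.1 Problem Definition

There are $m\ge2$ machines $M_1,\dots,M_m$ and $n$ primary jobs. Job $j$ has a positive integer processing time $p_j$, also called its size, and a rational release date $r_j\ge0$. We write $p(S)$ for the total size of a set $S$, and $P$ for the total size of all jobs.

Machine $M_i$ has a piecewise constant *sharing ratio* $e_i(t)\in(0,1]$, given by rational data. It runs one job at a time and does work at rate $e_i(t)$. Jobs are neither preempted nor moved. The first $m_1\ge1$ machines are *reliable*, that is, $e_i(t)\ge e_0$ for all $t$. The goal is to minimize the makespan, whose optimal value is $C^*_{\max}$. The number of machines is part of the input.

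Let $R$ be the number of distinct release dates. The problem of [2] is the case in which all $r_j=0$. Logarithms are to base 2, and
$$\Phi=\begin{cases}R\log(2m/R)&\text{if }R\le m,\\ m&\text{if }R>m.\end{cases}$$

Let the release dates be $\rho_1>\dots>\rho_R$, and let *class* $h$ consist of the jobs released at $\rho_h$. For a target $T>\rho_1$, put $B_i(h)=\int_{\rho_h}^Te_i(t)\,dt$.

**Observation 1.** *A set $S$ can be completed on $M_i$ by time $T$ if and only if, for every $h$, the jobs of $S$ in classes $1,\dots,h$ have total size at most $B_i(h)$.*

Necessity is clear. For sufficiency, place the jobs backwards from $T$, beginning with class 1. We call such a set *feasible* for $M_i$.

### 1.2 Literature Review

Without release dates, Fu, Huo and Zhao [2] proved the ratio $1+(\lfloor (m-1)/m_1\rfloor+1)/e_0$ for a list scheduling rule. They also gave an approximation scheme that is polynomial for fixed $m$. Approximation schemes for machines with unavailable periods appear in [3, 4]. For the model in which a job may not straddle an unavailable period and $m$ is part of the input, Diedrich et al. [5] obtained the tight ratio $3/2$, assuming that a constant fraction of the machines is always available. The same lower bound was proved earlier for scheduling with fixed jobs [6].

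For bin packing, Karmarkar and Karp [7] achieved additive error $O(\log^2\mathrm{OPT})$, and Hoberg and Rothvoss [8] achieved $O(\log\mathrm{OPT})$. A recent preprint [9] proves that every constant additive error is NP-hard to achieve. The discrepancy of permutations gives logarithmic lower bounds for restricted ways of rounding the linear program [10, 11], but those bounds are not hardness results.

### 1.3 New Contribution

Our main result is that the approximation threshold is $\Theta((1+\Phi/m_1)/e_0)$ for $R\ge2$ and $m_1\le m/2$. The table summarizes this and the results for the original model. The algorithms in it are randomized. They run in expected polynomial time and always meet the stated ratio.

| Setting | Ratio achieved | NP-hard ratio |
|---|---|---|
| $R\ge2$, $m_1\le m/2$ | $O((1+\Phi/m_1)/e_0)$, Theorem 7 | $\Omega((1+\Phi/m_1)/e_0)$, Theorem 2 |
| all $r_j=0$, $\kappa\log m\le m_1\le m-m^\delta$ | $1+1/(2e_0)$, Corollary 13 | $1+1/(2e_0)-\epsilon$, Theorem 8 |
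| all $r_j=0$, $m_1$ and $e_0$ fixed | $O(\log m)$, Corollary 13 | every constant, Corollary 10, using [9] |

We do not close the gap in the last row. Theorems 9 and 12 show that it is the same gap as for additive bin packing. We also reduce the number of always available machines needed for the ratio $3/2$ of [5] from $\Omega(m)$ to $O(\log m)$, using randomization.

Several tools come from earlier work.

- The set system in our variable gadget is Pálvölgyi's hypergraph [12]. We believe that a competition between two trees also underlies [9], although Section 2 uses no statement from that paper. The step specific to our problem is to realize the hypergraph with two jobs per machine and two release dates.
- The block decomposition in Lemma 6 follows [8, 13].
- The exchange step in Lemma 11 is in substance the postprocessing of [5].

Section 2 treats jobs with release dates, Section 3 treats the original model, and Section 4 concludes.

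## 2. Makespan Minimization with Release Dates

### 2.1 Hardness of Approximation

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $e_0\in(0,1]$ be rational. Let $R(m)\ge2$ and $m_1(m)$ be polynomial-time computable, with $1\le m_1(m)\le m/2$ for large $m$. On instances with $m$ machines, $m_1(m)$ reliable machines and at most $R(m)$ release dates, it is NP-hard to approximate the makespan within $c\,(1+\Phi/m_1)/e_0$.*

We first reduce satisfiability to a covering problem, and then express that problem through job sizes.

#### 2.1.1 A covering problem

By Feige [14], it is NP-hard to distinguish satisfiable 3-CNF formulas, with each variable in five clauses, from those in which every assignment violates a constant fraction of the clauses. Replace each clause, with positive part $C^+$ and negative part $C^-$, by $(C^+\vee z)$ and $(C^-\vee\bar z)$ for a new variable $z$. Now each clause has at most four literals, all of the same sign, and each variable occurs at most five times.

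Call the number of variables plus clauses the *size* of a formula. For an absolute rational constant $\gamma>0$, it is NP-hard to tell whether such a formula of size $N$ is satisfiable (a *yes* formula) or every assignment violates at least $\gamma N$ clauses (a *no* formula). Taking disjoint copies preserves both cases.

Fix such a formula and integers $L\ge1$ and $1\le G\le N$. We construct a row of *red points*, a row of *blue points*, and a set of *tokens*. Each point has a demand. Each token $v$ has an interval $I_v$ of red points and an interval $J_v$ of blue points. A *choice* gives each token a colour, and the token then covers its interval of that colour.

**Points.** Put $K=5L$ and consider words over $\{-,+\}$. A word is *internal* if each letter occurs in it fewer than $K$ times. A *plus leaf* is a word $w{+}$ with $w$ internal and exactly $K$ plus signs in total. *Minus leaves* are defined symmetrically.

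- Each variable has a red block consisting of the plus leaves. Each of these points has demand $L$ times the number of positive occurrences of the variable.
- Each variable has a blue block consisting of the minus leaves. Each of these points has demand $L$ times the number of negative occurrences.
- Each clause has a block consisting of one point of demand $L$. It is blue for a positive clause and red for a negative clause.

In each row the variable blocks precede the clause blocks. Inside a block the leaves are ordered lexicographically, with $-$ before $+$.

**Tokens.**

- Each variable has one *internal token* for each internal word $w$. Its red interval consists of the variable's plus leaves beginning with $w{+}$. Its blue interval consists of the minus leaves beginning with $w{-}$.
- Each positive occurrence has $L$ tokens. Their intervals are the variable's red block and the clause's blue point.
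- Each negative occurrence has $L$ tokens. Their intervals are the clause's red point and the variable's blue block.

All intervals are nonempty, and no demand exceeds the number of intervals containing its point. There are at most $N2^{11L}$ tokens, and at most that many points of each colour.

Finally, distribute the red blocks evenly among $G$ red *groups* and the blue blocks evenly among $G$ blue groups. Each group has at most $\lceil N/G\rceil\le2N/G$ blocks. Under a choice, the *deficit* of a point is the amount by which its demand exceeds its coverage, or zero if the demand is met. The deficit of a block or group is the largest deficit of its points, and zero for an empty group.

**Lemma 3.**

*(a) For a yes formula, some choice meets all demands.*

*(b) For a no formula, the deficits of the $2G$ groups sum to at least $\gamma GL/50$ under every choice.*

*(c) Any two blue intervals are disjoint or nested. If $J_u\subsetneq J_v$, then $I_u$ lies entirely to the left of $I_v$.*

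*Proof.* (a) Fix a satisfying assignment and consider a true variable. Colour its internal tokens red, which covers each plus leaf $K=5L$ times. Colour all of its occurrence tokens blue. The negative ones then meet the demands of the minus leaves, and the positive ones meet the demands of their clauses. False variables are treated symm, with the colours and signs exchanged. Every clause has a true literal, so all demands are met.

(b) For each variable, start at the empty word. At an internal word $w$, move to $w{-}$ if its token is red and to $w{+}$ if it is blue. The leaf that is reached is covered by no internal token. Set the variable to false if this is a plus leaf, and to true otherwise.

Call a block *bad* if its deficit is at least $L/5$. Consider a violated positive clause, and suppose that the red blocks of its variables are not bad. Each of these variables has a plus leaf that no internal token covers. The deficit of that leaf equals the number of blue tokens belonging to the variable's positive occurrences, so this number is less than $L/5$. The clause point is therefore covered fewer than $4L/5$ times, and its block is bad. Negative clauses are symmetric.

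Thus each violated clause gives a bad block, and each block arises from at most five clauses. There are at least $\gamma N/5$ bad blocks, and they lie in at least $\gamma G/10$ groups.

(c) Only intervals within one variable block need checking. The blue intervals of internal words $w$ and $w'$ meet only if one of $w{-}$ and $w'{-}$ is a prefix of the other, and then they are nested.

If the interval of $w'$ lies strictly inside that of $w$, then $w'$ begins with $w{-}$. Its red points therefore precede all words beginning with $w{+}$. In the only other case, $v$ belongs to a negative occurrence and $u$ is internal. Then $I_v$ is a clause point, which follows all variable blocks. ∎

#### 2.1.2 From tokens to machines

Number the points of each row $1,2,\dots$, and let $W$ be an upper bound on both row lengths. Write $I_v=[\alpha_v,\beta_v]$ and $J_v=[\alpha'_v,\beta'_v]$.

Jobs will have a colour and a *rank* in $\{0,\dots,W\}$. Token $v$ will become a machine with room for one red job and one blue job. The limits on their ranks will be $(\beta_v,\alpha'_v-1)$ if the token is red, and $(\alpha_v-1,\beta'_v)$ if it is blue. To enforce this, define
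$$\varphi(x)=(W+1)^x,\qquad \Delta(t)=\max\Big(\{1\}\cup\{\varphi(\beta_u): \alpha'_u=t\text{ or }\beta'_u+1=t\}\Big),$$
$$\psi(y)=\sum_{t=1}^y\Delta(t),\qquad a_v=\varphi(\alpha_v-1)+\psi(\beta'_v).$$

**Claim 4.** *Ranks $x,y$ satisfy $x\le\beta_v$ and $\varphi(x)+\psi(y)\le a_v$ if and only if $(x,y)\le(\beta_v,\alpha'_v-1)$ or $(x,y)\le(\alpha_v-1,\beta'_v)$, coordinatewise.*

*Proof.* The second corner satisfies the inequalities by the definition of $a_v$. The first satisfies them because $\Delta(\alpha'_v)\ge\varphi(\beta_v)$. Smaller pairs follow by monotonicity.

Conversely, $y>\beta'_v$ is impossible, because $\Delta(\beta'_v+1)\ge\varphi(\beta_v)>\varphi(\alpha_v-1)$. It remains to exclude the case in which both $x\ge\alpha_v$ and $y\ge\alpha'_v$.

Let $\alpha'_v<t\le\beta'_v$. If token $u$ appears in the definition of $\Delta(t)$, then $J_u$ contains exactly one of the points $t-1,t\in J_v$. By Lemma 3(c), $J_u\subsetneq J_v$ and $\beta_u\le\alpha_v-1$. Hence $\Delta(t)\le\varphi(\alpha_v-1)$, and
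$$\psi(\beta'_v)-\psi(\alpha'_v)\le(W-1)\varphi(\alpha_v-1)<\varphi(\alpha_v)-\varphi(\alpha_v-1).$$
This says that $\varphi(\alpha_v)+\psi(\alpha'_v)>a_v$. ∎

*Proof of Theorem 2.*

**Parameters.** Start with a formula of size $N_0$, which we may assume to be large. Put $m=2^{13}N_0^2$, $R=\min(R(m),m)$ and $G=\min(\lfloor R/2\rfloor,N_0^2)$. Take $\lceil G/N_0\rceil$ copies of the formula, and let $N$ be their total size. Then $G\le N\le2\max(G,N_0)$. Set
$$L=\left\lfloor\tfrac1{11}\log\tfrac m{2N}\right\rfloor .$$
The number $m/(2N)$ is at least $2^{11}$ and at least $\min(m/(2R),\sqrt m)$. Therefore $L\ge1$ and $L=\Omega(\log(2m/R))$. Also $G=\Omega(R)$, so $GL=\Omega(\Phi)$.

The covering instance has $q\le m/2$ tokens, and we take $W=m$. Put
$$Q=(W+1)^{W+1}+1,\qquad U=(G+1)Q,\qquad H=(G+1)U.$$
All values of $\varphi$, $\psi$ and $a_v$ are less than $Q$. All these numbers have polynomially many bits.

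**Jobs.** Consider a red group, and let $V$ be the set of tokens whose red interval lies in it. For $0\le t\le W$, let $d(t)$ be the demand of red point $t$ if it belongs to the group, and zero otherwise. Put
$$D(t)=|\{v\in V:\alpha_v>t\}|+d(t).$$
Then $D(t)\le D(0)=|V|$. Create $|V|$ jobs for the group so that, for every $t$, exactly $\max_{t'\ge t}D(t')$ of them have rank at least $t$. Do the same for the blue groups, using $\alpha'_v$. This gives $q$ red jobs and $q$ blue jobs.

Under any choice, the number of tokens in $V$ whose rank limit in this group is at least $t$ equals
$$|\{v\in V:\alpha_v>t\}|+(\text{number of tokens of }V\text{ covering }t).\tag{1}$$
The same holds for blue groups.

A job of rank $x$ in red group $g$ has size $H+gQ+\varphi(x)$ and class $g$. A job of rank $y$ in blue group $g$ has size $H+gU+\psi(y)$ and class $G+g$.

**Machines.** Let the intervals of token $v$ lie in red group $g_v$ and blue group $g'_v$. Its machine has capacities
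$$B_v(g)=H+gQ+\begin{cases}\varphi(\beta_v)&g=g_v,\\0&\text{otherwise,}\end{cases}$$
$$B_v(G+g)=2H+gU+\begin{cases}g_vQ+a_v&g=g'_v,\\0&\text{otherwise.}\end{cases}$$

To realize them, put $b_0=0$, $b_g=H+gQ$, $b_{G+g}=2H+gU$ for $1\le g\le G$, and $b_{2G+1}=3H$. With $B_v(0)=0$, we have $b_h\le B_v(h)<b_{h+1}$. Let
$$\tau_h=b_{h+1}-b_{h-1},\qquad T=\sum_{h=1}^{2G}\tau_h<6H,\qquad \rho_h=T-(\tau_1+\dots+\tau_h),$$
with $\rho_0=T$. On $(\rho_h,\rho_{h-1}]$, machine $v$ has ratio $(B_v(h)-B_v(h-1))/\tau_h\in(0,1]$. There are at most $2G\le R$ release dates.

Put $r_0=\gamma GL/200$ and $\Lambda=\lceil r_0/m_1\rceil H/e_0$. After time $T$, the token machines have ratio $\sigma=1/(2\Lambda)$. The $m_1$ reliable machines have ratio $e_0$ throughout. Any remaining machines have ratio $\sigma$ throughout.

**Yes formulas.** Take a choice that meets all demands. The count (1) is nonincreasing in $t$ and is at least $D(t)$. It is therefore at least the number of jobs of rank $t$ or more. So in each group the jobs can be matched to the tokens within their rank limits. By Claim 4 and Observation 1, every token machine completes its two jobs by time $T$.

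**No formulas.** Suppose that a schedule has makespan less than $\Lambda$. At ratio $\sigma$ a machine does less than one unit of work in that time. By integrality, the job set of every token machine is feasible, and the additional machines are empty.

Thus a token machine has at most two jobs, and at most one red job. Call it *paired* if it has one job of each colour. On a paired machine $v$, the capacities force the jobs to belong to groups $g_v$ and $g'_v$, and force their ranks to satisfy the inequalities of Claim 4. Give the token a colour whose rank limits admit these jobs. Colour the other tokens arbitrarily.

Let $r$ jobs be on reliable machines. At most $r$ token machines lack a red job, and at most $r$ have fewer than two jobs. Hence at least $q-2r$ machines are paired, and at most $4r$ jobs are outside paired machines.

In each group at least $D(t)$ jobs have rank $t$ or more. The number of these on paired machines is at most (1). The deficit of a group is therefore at most the number of its jobs outside paired machines. By Lemma 3(b), $4r\ge\gamma GL/50$, so $r\ge r_0$. Some reliable machine then has $\lceil r_0/m_1\rceil$ jobs of size at least $H$, and it cannot finish before $\Lambda$. This is a contradiction.

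The gap between the two cases is at least
$$\frac\Lambda T>\frac{\lceil r_0/m_1\rceil}{6e_0}\ge\frac{1+r_0/m_1}{12e_0},$$
and $r_0=\Omega(\Phi)$. ∎

### 2.2 Approximation Algorithm

#### 2.2.1 Preliminary

Fix a target $T\ge C^*_{\max}$ and divide all sizes and capacities by $T$. Every job then has size at most 1, and $P\le m$. We will complete all but $O(\Phi)$ units of work by time $T$, and give the remainder to the reliable machines.

A *fractional packing* gives each machine, or each bin, a probability distribution over its feasible sets, so that each job $j$ has total weight $w_j\le1$. Its *uncovered size* is $\sum_jp_j(1-w_j)$. A *partial packing* gives them disjoint feasible sets. The jobs that it omits are *leftover* jobs. We use three known results.

**Fact 1** ([7, 15]). If a feasible set of maximum profit can be found by an FPTAS, then a fractional packing covering at least $1-\eta$ times the maximum possible size can be computed in time polynomial in the input and $1/\eta$.

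For a bin the subproblem is knapsack. For the sets of Observation 1 it is job sequencing with deadlines, which also has an FPTAS [16]. With $\eta=1/m$, we obtain uncovered size at most 1.

**Fact 2** ([8]). If the configuration LP of a bin packing instance has value $z$, then a packing into $z+O(\log(2+z))$ bins can be found in expected polynomial time. Configurations in this LP may repeat an item.

**Fact 3** (Lovett and Meka [17], in the form used in [8]). Let $z\in[0,1]^q$, let $v_k\in\mathbb R^q$, and let $\lambda_k\ge0$ satisfy $\sum_k\exp(-\lambda_k^2/16)\le q/16$. In expected polynomial time one can find $z'\in[0,1]^q$ with at least half of its coordinates in $\{0,1\}$ and $|\langle v_k,z'-z\rangle|\le\lambda_k\|v_k\|_2$ for all $k$.

We first extend Fact 2 to unequal bins, with an error that depends only on their total capacity.

**Lemma 5.** *Let all job sizes and bin capacities be at most 1, and let the total capacity be $C$. From a fractional packing with uncovered size $u$, one can compute in expected polynomial time a partial packing with leftover size at most $u+O(\log(2+C))$.*

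*Proof.* A bin has *level* $\ell\ge0$ if its capacity lies in $(2^{-\ell-1},2^{-\ell}]$. There are $N_\ell\le2^{\ell+1}C$ such bins. Let $y_{\ell j}$ be the weight of job $j$ at level $\ell$, and introduce a level $*$ with $y_{*j}=1-w_j$.

Number the jobs by nonincreasing size. Assign each job to a level where it has positive weight, so that for every $k$, level $\ell$ receives at most $\lceil\sum_{j\le k}y_{\ell j}\rceil$ of the first $k$ jobs. These constraints form two laminar families and are satisfied by $y$. An integral solution is therefore found by a flow computation, as in [18].

Discard the first job of each level. Level $\ell$ now has at most $\sum_{j\le k}y_{\ell j}$ of the first $k$ jobs. Hence each of its jobs can take over one unit of weight from jobs that are no smaller. It follows that the jobs of level $*$ have total size at most $u$, and we discard them. The jobs of every other level have a complete fractional packing into that level's bins, possibly with repeated items in a configuration.

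For each level $\ell\ne*$, form a bin packing instance with bin size $3\cdot2^{-\ell}$. It contains the level's jobs and, for each of its bins of capacity $c_b$, a *filler* of size $3\cdot2^{-\ell}-c_b$. The LP value is at most $N_\ell$, and we apply Fact 2.

No two fillers fit together, so the bins with fillers give a partial packing of the original bins. Discard the jobs in the other bins. The total discarded size is at most
$$u+1+\sum_{\ell\ge0}2^{-\ell}\,O(\log(2+2^{\ell+1}C))=u+O(\log(2+C)).\qquad∎$$

#### 2.2.2 Dividing the machines among the classes

Describe a feasible set by the vector of its total sizes in the $R$ classes. The next lemma selects one such vector per machine. Each class can then be packed separately.

**Lemma 6.** *Let $R\le m$. Suppose that each machine has an explicitly given distribution over nonnegative vectors in $\mathbb R^R$ with coordinate sum at most 1. Let $n_h(t)$ be the expected number of machines whose coordinate $h$ is at least $t$. In expected polynomial time one can choose a vector $y^i$ from the support of each machine $i$, and a multiset $X_h$ of at most $m$ numbers in $(0,1]$ for each $h$, such that*
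$$|\{i:y^i_h\ge t\}|+|\{x\in X_h:x\ge t\}|\ge n_h(t)\quad\text{for all }h\text{ and }t\in(0,1],\tag{2}$$
*and the numbers in all the $X_h$ sum to $O(\Phi)$.*

*Proof.* Call a machine *undecided* if its support has at least two vectors. Let $F$ be the total support size of the undecided machines. While $F>R$, perform the following round.

**Variables.** Form at least $F/3$ disjoint pairs, each consisting of two support vectors of one machine, and keep the lighter half of these pairs. Since the total weight is at most $m$, this leaves $q\ge F/6$ pairs, each of weight at most $\omega=\min(1,6m/F)$. For each pair, let a variable in $[0,1]$ be the share of its weight placed on the first vector.

**Constraints.** For each $h$ and each $\ell\ge0$, list those of the $2q$ vectors whose coordinate $h$ lies in $(2^{-\ell-1},2^{-\ell}]$, in nonincreasing order of that coordinate. A vector belongs to fewer than $2^{\ell+1}$ lists with a given $\ell$. Those lists therefore have total length at most $2^{\ell+2}q$.

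For every $s\ge0$, cut each list into consecutive blocks of exactly $2^s$ entries, ignoring an incomplete last block. The weight of a block is an affine function of the variables, and its gradient has norm at most $\omega2^{s/2}$. Put $s_\ell=\lceil3\ell/2\rceil+10$, and give the block the parameter $\lambda=4\max(0,s_\ell-s)$. Then
$$\sum\exp(-\lambda^2/16)\le\sum_{\ell\ge0}2^{\ell+2-s_\ell}q\Big(2+\sum_{k\ge1}2^k\exp(-k^2)\Big)\le\frac{3q}{256}\sum_{\ell\ge0}2^{-\ell/2}<\frac q{16}.$$
Apply Fact 3. At least $q/2\ge F/12$ vectors leave the supports.

**Error of one round.** A prefix of a list is a union of at most one block of each length. Its weight changes by at most
$$\sum_{k\ge1}4k\,\omega\,2^{(s_\ell-k)/2}=O(\omega2^{3\ell/4}).$$
For $t\in(2^{-\ell-1},2^{-\ell}]$, the listed vectors with coordinate $h$ at least $t$ form a prefix of list $(h,\ell)$, together with all lists $(h,\ell')$ with $\ell'<\ell$. So the expected count at $(h,t)$ changes by $O(\omega t^{-3/4})$.

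**Total error.** The value of $F$ decreases geometrically. The values of $\omega$ therefore sum to $O(1)$ over the rounds with $F>6m$, and there are $O(\log(2m/R))$ other rounds.

When $F\le R$, let each undecided machine choose any vector in its support. This lowers the count at $(h,t)$ by at most $E_h(t)$, the expected number of undecided machines with coordinate $h$ at least $t$. The functions $E_h$ are nonincreasing, and $\sum_h\int_0^1E_h(t)\,dt\le R$.

Altogether,
$$n_h(t)-|\{i:y^i_h\ge t\}|\le O(\log(2m/R))\,t^{-3/4}+E_h(t).\tag{3}$$
Choose $X_h$ so that $|\{x\in X_h:x\ge t\}|$ is the smallest nonincreasing, nonnegative, integer-valued function that dominates the left side of (3). This function is at most $m$. It is also at most one plus the right side, since the right side is nonincreasing. Its integral over $(0,1]$ is the sum of $X_h$. As $\int_0^1t^{-3/4}dt=4$, these sums total $O(R\log(2m/R))$. ∎

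#### 2.2.3 The algorithm

**Algorithm 1**

**Input:** An instance and a target $T\ge\max_j(r_j+p_j)$.

**Output:** A schedule of all jobs.

**Steps:**

1. If $R\le m$:
   - (a) Compute a fractional packing by Fact 1, and apply Lemma 6 to the vectors of its feasible sets.
   - (b) For each class $h$, form one bin of capacity $y^i_h$ per machine and one *extra* bin for each capacity in $X_h$. Pack the class into these bins by Lemma 5.
   - (c) Give each machine the contents of its bins. All other jobs, including those in extra bins, are leftover.
2. If $R>m$, consider the jobs in order of increasing class. Assign a job of class $h$ to any machine $M_i$ whose load would remain at most $B_i(h)$. If there is none, the job is leftover.
3. Starting at time $T$, put each leftover job on a reliable machine that has so far received the least leftover work.

**Theorem 7.** *For all $R\ge1$, $m_1\ge1$ and $e_0\in(0,1]$, a schedule with makespan $O((1+\Phi/m_1)/e_0)\cdot C^*_{\max}$ can be computed in expected polynomial time.*

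*Proof.* Let $T\ge C^*_{\max}$. We show that the leftover size, in units of $T$, is $O(\Phi)$.

Suppose that $R\le m$. Intersect every set of the fractional packing with class $h$. Take the nonempty pieces in nonincreasing order of size, and distribute their weight over the bins of class $h$ in nonincreasing order of capacity, one unit of weight per bin. By (2), every piece fits. This is the fractional packing required in Step 1(b). The uncovered sizes of all classes sum to at most 1.

Let $C_h$ be the total capacity of the bins of class $h$. Then $\sum_hC_h\le m+O(\Phi)=O(m)$. By Lemma 5 and concavity, the jobs left outside all bins have total size at most
$$1+\sum_hO(\log(2+C_h))=O(R\log(2m/R)).$$
The extra bins hold another $O(\Phi)$. Machine $M_i$ receives at most $y^i_h$ work from class $h$. Since $y^i$ is the vector of a feasible set, its jobs are feasible.

Suppose that $R>m$. The assigned sets are feasible by construction. Let the last leftover job have class $h$. The jobs considered up to and including it have total size at most $\sum_iB_i(h)$, because $T\ge C^*_{\max}$. At that moment every machine has load greater than $B_i(h)-1$. The leftover size is therefore less than $m=\Phi$.

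In both cases, Step 3 gives each reliable machine $O(1+\Phi/m_1)\,T$ additional work, which it does at rate at least $e_0$. Run the algorithm for all admissible powers of two, up to the first that is at least $\max_jr_j+P/e_0$, and return the best schedule. One of these targets lies in $[C^*_{\max},2C^*_{\max})$. ∎

## 3. Makespan Minimization without Release Dates

We now return to the problem of [2], in which all $r_j=0$.

### 3.1 Hardness of Approximation

The first bound adapts the $3/2$ lower bounds of [5, 6] to shared processing.

**Theorem 8.** *Fix rational $e_0\in(0,1]$ and $\epsilon,\delta>0$. Let $m_1(m)$ be polynomial-time computable, with $1\le m_1(m)\le m-m^\delta$ for large $m$. With $m_1(m)$ reliable machines, it is NP-hard to approximate the makespan within $1+1/(2e_0)-\epsilon$.*

*Proof.* We reduce from Numerical Matching with Target Sums [19]. We are given positive integers $x_j,y_j,b_j$ for $1\le j\le q$, with $\sum b_j=\sum(x_j+y_j)$. The question is whether the $x$'s can be paired with the $y$'s so that the pair sums are $b_1,\dots,b_q$.

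Let $D$ be an integer exceeding all these numbers. Put
$$H=4D+\lceil D/(\epsilon e_0)\rceil,\qquad T=2H+4D,\qquad\sigma=e_0/(4T),$$
and choose $m$ polynomial in $q$ with $m-m_1(m)\ge q$.

The jobs have sizes $H+x_j$ and $H+3D+y_j$. There are also $m_1$ jobs of size $T$. Reliable machines have ratio 1 until $T$ and $e_0$ afterwards. For each $i\le q$, one further machine has ratio 1 until $c_i=2H+3D+b_i$ and $\sigma$ afterwards. Any remaining machines have ratio $\sigma$ throughout.

A solution of the matching problem gives makespan $T$. Conversely, suppose that the makespan is less than $T+H/e_0$. By integrality, the $q$ further machines have loads at most $c_i<T$, and the remaining machines are empty. Each reliable machine has load less than $T+H$, so it holds one job of size $T$ and nothing else.

None of the $q$ machines can hold three jobs, or two jobs of the second kind. Each therefore holds one job of each kind, with pair sum at most $b_i$. Equality follows from the totals. The gap is $1+H/(e_0T)>1+1/(2e_0)-\epsilon$. ∎

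**Theorem 9.** *Fix $m_1$ and a rational $e_0$. If the makespan can be approximated within $\mu(m)$ in polynomial time, then every bin packing instance with optimum $N$ can be packed in polynomial time into at most $N+2m_1e_0\,\mu(N+m_1)+1$ bins.*

*Proof.* Let there be $n$ items with integer sizes, and let the bin size be the integer $B$. Try every $N\le n$. Use the items as jobs. Take $m_1$ machines of constant ratio $e_0$, and $N$ machines with ratio 1 until time $B$ and ratio $e_0/(2nB)$ afterwards.

For the correct $N$ we have $C^*_{\max}\le B$. Write $\mu=\mu(N+m_1)$. If $\mu\ge n/e_0$, one bin per item meets the bound. Otherwise, by integrality, the computed schedule puts load at most $B$ on each of the $N$ machines. It puts total load at most $m_1e_0\mu B$ on the reliable machines, and First Fit packs those jobs into at most $2m_1e_0\mu+1$ bins. Return the best valid packing found. ∎

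The preprint [9] proves that, for every fixed integer $k\ge0$, it is NP-hard to distinguish instances that fit into $N$ bins from those that need more than $N+k$. This gives the following corollary, which is the only place where we rely on [9].

**Corollary 10.** *For fixed $m_1$ and $e_0$, the makespan has no polynomial-time constant-factor approximation unless P = NP.*

### 3.2 Approximation Algorithms

For a target $T$, machine $M_i$ is a bin of capacity $c_i=\frac1T\int_0^Te_i(t)\,dt\le1$, with job sizes again divided by $T$. Call a job *large* if its size exceeds $1/2$. To match Theorem 8, we need a packing with no large leftover job.

**Lemma 11.** *Suppose that all jobs can be packed into given bins of capacity at most 1. A partial packing with leftover size $V$ can be changed in polynomial time into one with leftover size at most $2V$ and no large leftover job.*

*Proof.* A bin holds at most one large job. Let $\ell(b)$ be the size of the large job in bin $b$, or zero if there is none. Take a large leftover job, of size $s_1$. For $t=1,2,\dots$, choose a bin $b_t$ minimizing $\ell$ among the bins of capacity at least $s_t$, and put $s_{t+1}=\ell(b_t)$. Stop when $s_{k+1}=0$.

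Since a complete packing exists, there are at least as many bins of capacity at least $s_t$ as jobs of size at least $s_t$. Inductively $s_1\ge s_t$, so one of these jobs is unpacked. Hence $s_{t+1}<s_t$. The process therefore stops, and the bins $b_t$ are distinct.

For $t\ge2$, the capacity of $b_t$ is less than $s_{t-1}$, since otherwise $b_t$ would have been preferred to $b_{t-1}$. The bins $b_1,\dots,b_k$ thus hold total size at most $1+s_1+\dots+s_{k-1}$. Empty them, and put the job of size $s_t$ into $b_t$.

The leftover size grows by at most $1-s_k<1/2$, and there is one large leftover job fewer. At most $2V$ repetitions are needed. ∎

**Algorithm 2**

**Input:** An instance, a target $T$, an integer $k$, and a bin packing algorithm $\mathcal A$.

**Output:** A schedule with makespan at most $(1+\lceil k/m_1\rceil/(2e_0))\,T$, or failure.

**Steps:**

1. Fail if some job has size greater than 1. Otherwise add a filler of size $3-c_i$ for each machine, and run $\mathcal A$ with bin size 3.
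2. Give $M_i$ the jobs that share a bin with its filler. The other jobs are leftover.
3. Apply Lemma 11. Fail if its procedure finds no bin with $s_{t+1}<s_t$.
4. Pack the leftover jobs by First Fit into bundles of size at most $1/2$. Fail if there are more than $k$ bundles.
5. Distribute the bundles evenly among the reliable machines, after time $T$.

**Theorem 12.** *Suppose that $\mathcal A$ always uses at most $\mathrm{OPT}+a(\mathrm{OPT})$ bins, where $a$ is integer-valued. With polynomially many calls to $\mathcal A$, the makespan can be approximated within*
$$1+\frac1{2e_0}\left\lceil\frac{24\,a(m)}{m_1}\right\rceil .$$

*Proof.* Let $T\ge C^*_{\max}$. No two fillers fit together, so the instance in Step 1 has optimum exactly $m$. The leftover size is at most $3a(m)$ after Step 2, and at most $6a(m)$ after Step 3. Any two bundles have total size greater than $1/2$, so there are at most $24a(m)$ bundles. Thus, with $k=\min(n,24a(m))$, the algorithm succeeds for every $T\ge C^*_{\max}$. We try all $k\le n$.

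It remains to find a successful target that is at most $C^*_{\max}$. Let $t_i(x)$ be the time at which $M_i$ has done $x$ units of unscaled work. Then $C^*_{\max}=t_i(x^*)$ for some $i$ and some integer $x^*\in[1,P]$. Also $t_i(P)\ge C^*_{\max}$ for every $i$.

For each machine, use binary search to find an integer $x$ such that target $t_i(x)$ succeeds, while either $x=1$ or target $t_i(x-1)$ fails. For the machine that attains $C^*_{\max}$, this gives $x\le x^*$. Return the best schedule obtained. ∎

Taking $\mathcal A$ from [8] or [7] gives the following.

**Corollary 13.** *There is an absolute constant $\kappa$ such that, without release dates, the ratio $1+\lceil\kappa\log m/m_1\rceil/(2e_0)$ is achieved in expected polynomial time. In particular, the ratio is $1+1/(2e_0)$ when $m_1\ge\kappa\log m$. The same statements hold for a deterministic polynomial-time algorithm with $\log^2m$ in place of $\log m$.*

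The method also applies to the model of [5]. There the machines have unit speed and unavailable periods with integer endpoints, and each job must run inside one available period.

**Theorem 14.** *In that model, if $m_1\ge1$ machines are always available, the makespan can be approximated within $1+\frac12\lceil\kappa'\log m/m_1\rceil$ in expected polynomial time. Here $\kappa'$ is an absolute constant, independent of the number of unavailable periods.*

*Proof.* For $T\ge C^*_{\max}$, regard the available periods within $(0,T]$ as bins. After scaling, their capacities are at most 1 and sum to at most $m$. Fact 1 and Lemmas 5 and 11 give a partial packing with leftover size $O(\log m)$ and no large leftover job.

Form at most $\lceil\kappa'\log m\rceil$ bundles as in Algorithm 2, and append them evenly to the always available machines. The optimum is an integer in $[1,P]$, so binary search finds a successful target $T\le C^*_{\max}$. ∎

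## 4. Conclusions

For $R\ge2$ release dates and $m_1\le m/2$ reliable machines, the approximation threshold of the makespan under shared processing is $\Theta((1+\Phi/m_1)/e_0)$, with a randomized upper bound. For one reliable machine and fixed $e_0$, it grows from $\Theta(\log m)$ at two release dates to $\Theta(m)$ at $m$ release dates. Without release dates, $O(\log m)$ reliable machines already give the ratio $1+1/(2e_0)$. Improving this by any fixed amount is NP-hard as long as at least $m^\delta$ machines are unrestricted.

The case of a single release date and $o(\log m)$ reliable machines remains open. By Theorems 9 and 12, for fixed $m_1$ and $e_0$, a ratio $o(\log m)$ is achievable exactly when bin packing admits additive error $o(\log\mathrm{OPT})$. The proof of Theorem 2 uses exponentially large processing times, and we do not know whether the same lower bound holds when they are polynomially bounded.
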